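# Over-parameterization Is Fragile Until It Is Convex: A Sharp Robustness Threshold for Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a search rank above the target rank make matrix sensing sensitive to its data, and can optimization be steered toward insensitive solutions? We study these questions for $n\times n$ positive-semidefinite targets, Gaussian measurements and noise, and a growing search rank $k$. With order $nk$ measurements there are three regimes. When $k$ equals the target rank $r_\star$ and the noise is small, near-minimizers of the loss respond linearly to perturbations of the data. The same holds above a critical rank $\kappa_c n\ge n/2$, where the rank constraint becomes inactive. For $k$ a constant factor above $r_\star$ and below $\kappa_c n$, every method of selecting a near-minimizer is fragile: an arbitrarily small random perturbation moves its output by a fixed amount, with probability tending to one. This holds at every positive noise level, for every large oversampling ratio, and regardless of computing time. It also covers local solutions whose basins have non-vanishing radius. The proof shows that a stable solution would have to truncate a Gaussian matrix inside its continuous spectrum, where perturbations are amplified without bound.

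## 1 Introduction

In positive-semidefinite (PSD) matrix sensing, one observes $y=\mathcal A(M_\star)+w\in\mathbb R^m$, where $M_\star\succeq0$ has rank $r_\star$, and solves

$$\min_{X\in\mathbb R^{n\times k}}\ \tfrac12\|y-\mathcal A(XX^\top)\|_2^2 .\tag{1}$$

This is the factorization of Burer and Monteiro (2003). With Gaussian measurements it is also a standard model of a quadratic neural network of width $k$. Since $r_\star$ is rarely known, one usually takes $k>r_\star$.

The accuracy of this approach is well understood. Under the restricted isometry property (RIP), the noiseless problem has no spurious local minima (Bhojanapalli et al. 2016; Ge et al. 2017), and extra width weakens the required RIP condition (Zhang 2022). With noise, every second-order stationary point lies near $M_\star$ (Ma et al. 2021; Zhang 2021). These results confine all solutions to a ball. They do not say how a solution moves inside that ball when the data change slightly.

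Shi and Ma (2026) raise this finer question. They pair the solutions of nearby problems, bound their distance when a curvature margin is positive, and propose steering the optimizer toward less sensitive solutions. Their work leaves a basic issue open: *for which search ranks can solutions be selected robustly at all?*

We show that the answer is not monotone in $k$. Spare columns fit the leading directions of the noise, and no spectral gap separates the directions they keep from those they discard. Such a cut amplifies perturbations. The resulting change in the estimate then passes through $\mathcal A$ and acts as a new perturbation. We prove that this feedback rules out stability for every selection rule. It stops only when $k$ is large enough to keep every positive direction.

**Contributions:**

- **An impossibility theorem for steering.** At intermediate search ranks, no algorithm both nearly minimizes (1), even locally, and is stable under small random perturbations of the data. Global minimizers also jump under a vanishing adversarial change of the noise alone, and every curvature margin is at most $o(1)$.
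- **A sharp threshold.** Robustness returns exactly at the rank of the convex least-squares solution. It also holds at $k=r_\star$ for small noise.
- **A reduction for arbitrary stable estimators.** We show that any stable near-minimizer is a stationary point of a Gaussian denoising problem. The reduction requires neither convexity nor a formula for the optimal loss.

## 2 Related Work

**Robustness of matrix sensing.** Rank-deficient second-order points solve the convex problem (Boumal et al. 2016). For full-rank points, the paired bound of Shi and Ma (2026) is conditional on a positive margin. McRae and Zhang (2026) construct instances in which extra width creates spurious minima, and observe this numerically for Gaussian measurements. Our result concerns typical instances and applies to global minimizers as well.

**High-dimensional asymptotics.** Erba et al. (2025) characterize the convex, full-width problem. Martin et al. (2026) use non-rigorous dynamical mean-field theory to describe finite width and examine the stability of the resulting steady state. They identify a width above which gradient flow reaches the convex solution, and our $\kappa_c$ is its unregularized counterpart. Girardin et al. (2026) give a replica-symmetric prediction for the rank-constrained minimizer and leave its proof open. For separable models, Vilucchio et al. (2025) prove such predictions under the stability condition of de Almeida and Thouless (1978). The integral (9) below is the singular part of the analogous stability parameter. We prove what its divergence implies for algorithms.

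**Chaos and stable algorithms.** Disorder chaos is known for extreme eigenvectors (Chatterjee 2014; Bordenave et al. 2020) and for spin-glass ground states, where the proofs of Chen et al. (2018) and Eldan (2020) use the Parisi formula. Our last step is an overlap-gap argument against low-degree polynomials (Gamarnik et al. 2020), with a doubling of correlations similar to that of Huang and Sellke (2025). Gaussianity of debiased estimates is familiar for message passing (Bayati and Montanari 2011) and convex estimators (Bellec and Zhang 2023). We obtain it for all bounded-degree polynomials by the Malliavin–Stein method (Nourdin and Peccati 2012).

## 3 Problem Setup and Notation

Let $\mathbb S^n$ be the symmetric matrices, $N=n(n+1)/2$, and $\mathcal C_k=\{M\succeq0:\operatorname{rank}M\le k\}$. We divide the inner products on matrices and on $\mathbb R^m$ by $k$:

$$(X,X')=\operatorname{tr}(X^\top X')/k,\qquad (z,z')=z^\top z'/k .$$

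Both norms are written $|\cdot|$, and coordinates refer to orthonormal bases for these inner products unless matrix entries are specified. Problem (1) minimizes $F(M)=\frac12|y-\mathcal A M|^2$ over $\mathcal C_k$.

We write $\|X\|$ for the operator norm, $|X|_1$ for the nuclear norm divided by $k$, and $X_+$ for the positive part. The norm $|X|_{(k)}$ is the root mean square of the $k$ largest singular values. Then $|X|_{(k)}\le\min\{|X|,\|X\|\}$, and

$$|(X,X')|\le2|X|_{(k)}|X'|,\qquad |X'|_1\le2|X'|\qquad\text{if }\operatorname{rank}X'\le4k.\tag{2}$$

**Assumption 1 (Gaussian model).** The measurements are $\operatorname{tr}(A_iM_\star)+w_i$. The $\sqrt m A_i$ are standard Gaussian for the Frobenius inner product, $w_i\sim\mathcal N(0,2\sigma^2/n)$ with $\sigma>0$ fixed, and all are independent. The target satisfies $\|M_\star\|\le1$, and its spectral distribution converges to $\mu_\star$. As $n\to\infty$,

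$$k\to\infty,\qquad k/n\to\kappa\in[0,1],\qquad r_\star/k\to\beta\in[0,1],\qquad m/(nk)\to\nu\in(0,\infty).$$

Put $\alpha=\lim m/N=2\nu\kappa$. Either $\nu\ge\nu_0$, where $\nu_0>1$ is a large absolute constant, or $\alpha>1$.

In this scaling the spectrum of $\mathcal A^*w$ fills $[-2\sigma,2\sigma]$. Set $\sigma_0^2=2\sigma^2m/(nk)$. In coordinates, $G=\sqrt m\,[\,w/\sigma_0,\ \mathcal A\,]$ is an $m\times(1+N)$ standard Gaussian matrix. We write "w.h.p." for "with probability tending to one".

The last condition of Assumption 1 is the RIP regime (Candès and Plan 2011; Vershynin 2018). There are $0<c_0\le1\le C_0$, depending only on $\nu$ and $\alpha$, such that w.h.p.

$$c_0^2(x^2+|X|^2)\le|xw/\sigma_0+\mathcal AX|^2\le C_0^2(x^2+|X|^2)\tag{3}$$

for all $x\in\mathbb R$ and all $X\in\mathbb S^n$ of rank at most $4k$. If $\alpha>1$, we take (3) without the rank restriction. Call this event $\Omega$.

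**Definition 1 (Solutions).** For $R\in(0,\infty]$, a matrix $M\in\mathcal C_k$ is an *$(R,\gamma)$-solution* if $F(M)\le F(M_1)+\gamma$ for all $M_1\in\mathcal C_k$ with $|M_1-M|\le R$.

Throughout, $R$ is fixed and $\gamma_n$ is any sequence tending to zero. Taking $R=\infty$ gives the global near-minimizers.

**Definition 2 (Paired outputs).** For $\varepsilon\in(0,1]$, let $G^\varepsilon=\sqrt{1-\varepsilon^2}\,G+\varepsilon G''$, where $G''$ is an independent copy of $G$. This defines a second instance with the same target. An *estimator* is any measurable map $\widehat M$ from $G$ to $\mathbb S^n$, and $\widehat M^\varepsilon=\widehat M(G^\varepsilon)$. It may depend on $M_\star$ and on a random seed shared by the two runs.

## 4 Stable Solutions Solve a Denoising Problem

Stable functions of Gaussian data are close to polynomials of bounded degree, so we begin with those. A *polynomial estimator* is a sequence of $\mathbb S^n$-valued polynomials $\widetilde M(G)$ whose degree and second moment $\mathbb E|\widetilde M|^2$ are bounded in $n$. With $\partial_{ij}=\partial/\partial G_{ij}$, define

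$$h=(\sigma_0,\ M_\star-\widetilde M)\in\mathbb R^{1+N},\qquad \xi_i=\frac1{\sqrt m}\sum_j(G_{ij}h_j-\partial_{ij}h_j),\qquad Y=\widetilde M+\mathcal A^*\xi.\tag{4}$$

Without the derivative term, $\xi$ would be the residual $y-\mathcal A\widetilde M$. That term removes the influence of each measurement on its own fit, so $\xi$ behaves like a cross-validation residual.

**The effective observation is Gaussian.** Let $G'=\rho G+\sqrt{1-\rho^2}\,G''$ for a fixed $\rho\in[0,1]$. Primes denote quantities computed from $G'$. Put

$$\Sigma=\begin{pmatrix}|h|^2&\rho^2(h,h')\\ \rho^2(h,h')&|h'|^2\end{pmatrix}.\tag{5}$$

For a deterministic $2\times2$ covariance $\Sigma_0$, let $W_{\Sigma_0}\in(\mathbb S^n)^2$ be centered Gaussian with covariance $\Sigma_0\otimes I_N/m$.

**Lemma 1 (Gaussian observation).** *Let $\varphi(X,X',\Sigma_0)$ be deterministic and Lipschitz uniformly in $n$, with the norm $|\cdot|_{(k)}$ on its first two arguments. Put $\Phi(\Sigma_0)=\mathbb E\varphi(W_{\Sigma_0},\Sigma_0)$. For every polynomial estimator,*

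$$\varphi(Y-M_\star,\,Y'-M_\star,\,\Sigma)-\Phi(\Sigma)\to0\qquad\text{and}\qquad|\xi|-|h|\to0$$

*in probability.*

**Optimality aligns the two residuals.** The next lemma allows a penalty, which we need for the case $k=r_\star$. Let $\mathcal S$ be $\mathcal C_k$, $\mathcal C_{2k}$, or, when $\alpha>1$, the PSD cone. Let $\Psi:\mathcal S\to[0,\infty)$ be deterministic and continuous.

**Lemma 2 (Residual alignment).** *Given $B,R>0$, there are $C,\eta_0>0$ such that the following holds w.h.p., for each $\eta\in(0,\eta_0]$ and each polynomial estimator. Suppose $M\in\mathcal S$ satisfies*

$$|M-\widetilde M|\le\eta,\qquad |M|+F(M)+\Psi(M)\le B,$$

*and minimizes $F+\Psi$ up to $\gamma_n$ among points of $\mathcal S$ within distance $R$ of $M$. Then*

$$|y-\mathcal AM-u\xi|\le C\eta^{1/4}\qquad\text{for some }u\in[3c_0/4,\,1].\tag{6}$$

The constants $C$ and $\eta_0$ do not depend on the polynomial estimator. By (6), the negative gradient of $F$ at $M$ is close to $u(Y-M)$ along low-rank directions. Thus $M$ is nearly stationary for the problem of approximating $Y$ within $\mathcal C_k$. Both lemmas are proved in Appendix A.2.

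## 5 The Spectral Cut and the Three Robustness Regimes

### 5.1 The Critical Search Rank

Let $Z_n$ be a GOE matrix with limiting spectrum $[-2,2]$. Let $\mu_\tau$ be the limiting spectral law of $M_\star+\tau Z_n$, and put

$$\mathcal R(\tau)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\|(M_\star+\tau Z_n)_+-M_\star\|_F^2 .$$

Both limits exist by asymptotic freeness (Voiculescu 1991). Since $X\mapsto X_+$ is the projection onto a convex set containing $M_\star$, the ratio $\mathcal R(\tau)/\tau^2$ is continuous, at most one, and nonincreasing (Calamai and Moré 1987, Lemma 2.2). For $\alpha>1$ there is therefore a unique $\tau_c>0$ solving the first equation below, and we define $\kappa_c$ by the second:

$$\tau_c^2=\sigma^2+\mathcal R(\tau_c)/\alpha,\qquad \kappa_c=\mu_{\tau_c}((0,\infty)).\tag{7}$$

Because $M_\star\succeq0$, we have $\mu_\tau((0,\infty))\ge1/2$ for every $\tau>0$, so $\kappa_c\ge1/2$. For $\alpha\le1$ we set $\kappa_c=1/2$ by convention. In that case Assumption 1 already forces $\kappa<\kappa_c$.

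### 5.2 Amplification at a Spectral Cut

For $L\ge1$ and $R\le1$, measure the failure of stationarity in the denoising problem by

$$\mathfrak d(M,Y)=\sup\big\{(Y-M,X)-L|X|^2:\ M+X\in\mathcal C_k,\ |X|\le R\big\}\ \ge0.\tag{8}$$

If this is small, then $M\approx YP$ for a projector $P$ that nearly commutes with $Y$. Let $y_i$ be the eigenvalues of $Y$. In its eigenbasis define

$$\pi=\frac1k\sum_iP_{ii}\,\delta_{y_i},\qquad \pi^\perp=\frac1n\sum_i(1-P_{ii})\,\delta_{y_i},\qquad J_\zeta=\iint\frac{x^2\,\pi(dx)\,\pi^\perp(dx')}{(x-x')^2+\zeta^2}.\tag{9}$$

The integral $J_\zeta$ measures how strongly fresh noise rotates retained directions into discarded ones. At intermediate ranks the two measures meet at a positive point of the spectrum, and $J_\zeta$ diverges as $\zeta\to0$.

**Proposition 1 (Amplification).** *Suppose $\beta<1$ and $\kappa<\kappa_c$. Fix $B,L\ge1$ and $R\in(0,1]$. For every sufficiently small $t>0$ there is $\eta>0$ with the following property. Let $W,W'$ be independent with law $\mathcal N(0,I_N/m)$, and let*

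$$Y=M_\star+sW,\qquad Y'=M_\star+asW+bW',$$

*where $s\in[1/B,B]$, $|a-1|\le Bt$ and $b\in[t/B,Bt]$. With probability tending to one uniformly in $s,a,b$, all $M,M'\in\mathcal C_k$ of norm at most $B$ that satisfy*

$$\mathfrak d(M,Y)+\mathfrak d(M',Y')+\big|s^2-\sigma_0^2-|M-M_\star|^2\big|\le\eta\tag{10}$$

*have $|M-M'|>4t$.*

By (5), however, two estimates at a given distance produce observations whose noise differs by a comparable amount. The two facts are incompatible, which yields the following.

**Theorem 1 (Polynomials miss every solution).** *Suppose Assumption 1 holds with $\beta<1$ and $\kappa<\kappa_c$. For each $R>0$ there is $\eta_\star>0$ such that, for every polynomial estimator, w.h.p. no $(R,\gamma_n)$-solution lies within distance $\eta_\star$ of $\widetilde M$.*

The distance $\eta_\star$ does not shrink as the degree increases. The proofs are in Appendix A.3.

### 5.3 Main Theoretical Result

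**Theorem 2 (Three robustness regimes).** *Suppose Assumption 1 holds.*

1. ***Intermediate rank.*** *Let $\beta<1$ and $\kappa<\kappa_c$. For each $R\in(0,\infty]$ there is $c>0$ such that, for every estimator and every $\varepsilon\in(0,1]$,*
$$\mathbb P\big(\widehat M\text{ is an }(R,\gamma_n)\text{-solution and }|\widehat M^\varepsilon-\widehat M|\le c\big)\to0.\tag{11}$$

2. ***Large rank.*** *Let $\alpha>1$ and $\kappa\ge\kappa_c$. There is $C$ such that, for every $\varepsilon$, w.h.p. all $(\infty,\gamma_n)$-solutions $M$ for $G$ and $M^\varepsilon$ for $G^\varepsilon$ satisfy*
$$|M^\varepsilon-M|\le C\varepsilon.\tag{12}$$

3. ***Exact rank.*** *Let $k=r_\star$, and let the nonzero eigenvalues of $M_\star$ be at least a fixed $\lambda>0$. If $\sigma/\lambda$ is below a constant depending only on $\nu$ and $\alpha$, the conclusion of part 2 holds.*

In part 1 the constant $c$ is independent of $\varepsilon$ and of the estimator. The paired sensitivity $|\widehat M^\varepsilon-\widehat M|/\varepsilon$ is therefore unbounded for every method that returns solutions. For $\alpha>1$ and $\beta<1$, robust selection is possible if and only if $\kappa\ge\kappa_c$.

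Fragility persists when the operator is held fixed. To state this, recall the margin of Shi and Ma (2026). Let $M$ be a critical point of rank $k$ with range projector $P$, and let $1-\delta$ be a lower RIP constant on rank $2k$. The margin is

$$\mu_w=1-\delta-\frac{\|(P^\perp\mathcal A^*(y-\mathcal AM)P^\perp)_+\|}{\lambda_k(M)} .$$

**Corollary 1 (Fixed operator).** *In the regime of part 1, let $\widehat M$ be a global minimizer. There are $c>0$ and $\gamma_n\to0$ such that w.h.p.:*

1. *some $(\infty,\gamma_n)$-solution is at distance at least $c$ from $\widehat M$;*
2. *some change of $w$ of relative size $O(\sqrt{\gamma_n})$, with $\mathcal A$ fixed, puts every global minimizer at distance at least $c/2$ from $\widehat M$;*
3. *every critical point of rank $k$ has $\mu_w\le2\gamma_n/c^2$.*

Theorem 2 and Corollary 1 are proved in Appendix A.4.

**Remark 1 (Scope).** The constant $c$ is not explicit and may be very small when $\nu$ is large. The rank must grow, although arbitrarily slowly. The random perturbation in (11) affects both $\mathcal A$ and $w$, and we do not prove the analogue for random perturbations of $w$ alone. The theorem does not cover stationary points whose basins shrink with $n$, or algorithms stopped at a fixed tolerance. It is thus consistent with the experimental gains of Shi and Ma (2026).

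## 6 Conclusion

Between the target rank and the rank of the convex solution, an algorithm must give up either stability or near-minimization of the loss. No steering of the trajectory avoids this choice. Stability is recovered by matching the target rank or by using enough width to make the rank constraint inactive. The size of the jump, and the best sensitivity attainable at a given optimization tolerance, remain open.

# Appendix

## A Missing Details and Proofs

Constants $C$ may change from line to line. They may depend on the model and on $B,L,R$, but not on $n$, on small parameters such as $\eta$ and $t$, or on the estimator. Further dependence is indicated by subscripts or stated explicitly.

### A.1 Standard Tools

**Gaussian calculus** (Nourdin and Peccati 2012). Let $\partial$ be the gradient in the Gaussian variables, and let $\partial^*u=\sum_{ij}(G_{ij}u_{ij}-\partial_{ij}u_{ij})$. Arrays carry the Hilbert–Schmidt norm. The following hold for Hilbert-valued functions, with no dependence on dimension:

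$$\mathbb E|\partial^*u|^2\le\mathbb E|u|^2+\mathbb E|\partial u|^2,\qquad f\,\partial^*u=\partial^*(fu)+\sum_{ij}u_{ij}\partial_{ij}f,\qquad \partial_{ij}\partial^*u=u_{ij}+\partial^*\partial_{ij}u.\tag{13}$$

If $f=\sum_jf_j$ is the Hermite decomposition and $G'$ has correlation $\rho$ with $G$, then

$$\mathbb E|\partial f|^2=\sum_jj\,\mathbb E|f_j|^2,\qquad\mathbb E[f(G')\mid G]=\sum_j\rho^jf_j(G).\tag{14}$$

By hypercontractivity, the $L^q$ norm of a polynomial is bounded by its $L^2$ norm times a constant depending only on $q$ and the degree.

**Suprema.** We use Gaussian concentration and Sudakov's inequality (Vershynin 2018). For $W\sim\mathcal N(0,I_N/m)$, the latter says that a set $\mathcal P$ has an $\iota$-net of log-cardinality at most $Cm\iota^{-2}(\mathbb E\sup_{P\in\mathcal P}(W,P))^2$. Also $\|W\|\to\sqrt{2/\nu}$ in probability and in mean.

A symmetric matrix with independent centered Gaussian entries of variances $v_{ij}$ has expected norm at most $C\max_i(\sum_jv_{ij})^{1/2}+C\max_{ij}(v_{ij}\log n)^{1/2}$ (Bandeira and van Handel 2016).

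**Free convolution** (Biane 1997). Let $g_\star$ and $g_\tau$ be the Cauchy transforms of $\mu_\star$ and $\mu_\tau$, and put

$$v(a)=\inf\Big\{v\ge0:\int\frac{\mu_\star(dx)}{(a-x)^2+v^2}\le\tau^{-2}\Big\}\le\tau .$$

The map $H(\omega)=\omega+\tau^2g_\star(\omega)$ is a homeomorphism from $\{\operatorname{Im}\omega\ge v(\operatorname{Re}\omega)\}$ onto the closed upper half-plane, and $g_\tau\circ H=g_\star$. The law $\mu_\tau$ has a continuous density, equal to $v(a)/(\pi\tau^2)$ at $H(a+iv(a))$.

**Lemma 3 (No gap below the signal).** *If $x>0$ and $\mu_\tau((x,\infty))>\mu_\star((0,\infty))$, then the density of $\mu_\tau$ is positive at $x$.*

*Proof.* Otherwise $x=H(a)$ with $a$ real and $v(a)=0$. Since $\mu_\star$ lives on $[0,\infty)$, the case $a\le0$ would give $H(a)\le0$. Hence $a>0$. In the interior of the domain of $H$,

$$\int\log(H(\omega)-x')\,\mu_\tau(dx')=\int\log(\omega-x')\,\mu_\star(dx')+\tfrac12\tau^2g_\star(\omega)^2,$$

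because the two sides have the same derivative and their difference vanishes at infinity. Let $\omega\to a$ vertically and take imaginary parts. This gives $\mu_\tau((x,\infty))=\mu_\star((a,\infty))$, a contradiction. ∎

### A.2 Missing Details of Section 4

#### Proof of Lemma 1

In Steps 1 and 2, $O(\cdot)$ denotes a bound on moments, with constants that may depend on the polynomial estimator and on the bounds for $f$.

**Step 1: $Y-M_\star$ is a divergence.** For a vector $e$ indexed by rows, define

$$S(e)_j=m^{-1/2}\sum_i(G_{ij}e_i-\partial_{ij}e_i),\qquad1\le j\le N.$$

The last rule in (13) gives

$$m^{-1/2}\sum_i\partial_{ij}\xi_i=h_j+m^{-1}\partial^*u^j,\qquad u^j_{il}=\partial_{ij}h_l.\tag{15}$$

Since $\sum_j|u^j|^2=|\partial h|^2$, the vector of error terms is $O(1/m)$. Hence $S(\xi)=Y-M_\star+O(1/m)$. The product rule and (15), applied to $\xi'$, give

$$(\xi,\xi')=m^{-1/2}\partial^*(\xi'\otimes h)+m^{-1/2}\sum_{ij}h_j\partial_{ij}\xi'_i=\rho\,(h,h')+O(m^{-1/2}).$$

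Taking $\rho=1$ shows that $|\xi|-|h|\to0$.

Now stack $G$ and $G''$ into one Gaussian matrix with $2m$ rows, and define $S$ by the same formula. Put

$$e^1=(\xi,0),\qquad e^2=(\rho\xi',\sqrt{1-\rho^2}\,\xi'),\qquad Z^a=S(e^a).$$

Then $Z=(Z^1,Z^2)$ equals $(Y-M_\star,Y'-M_\star)+O(1/m)$, and $(e^a,e^b)=\Sigma_{ab}+O(m^{-1/2})$. By (13) and (14), $|\partial Z|=O(\sqrt{N/m})$.

**Step 2: a pathwise Stein identity.** Let $f$ be a smooth function on $(\mathbb S^n)^2$ such that, uniformly in $n$ and in its argument,

$$|\nabla f|=O(1),\qquad\|\nabla^2f\|=O(1),\qquad\sup_{|v|=1}\|\nabla^3f[v]\|_{\rm HS}=O(\sqrt m).\tag{16}$$

We claim that, in $L^1$,

$$(Z,\nabla f(Z))-\frac1m\sum_{a,b}(e^a,e^b)\operatorname{tr}\nabla^2_{ab}f(Z)\to0.\tag{17}$$

Write $f_{aj,bl}$ for the second derivatives at $Z$. By (13), $\partial_{ij}Z^b_l=m^{-1/2}e^b_i\mathbf 1_{j=l}+S(\partial_{ij}e^b)_l$. Two applications of the product rule show that the left side of (17) equals

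$$\frac1{\sqrt m}\sum_a\partial^*(e^a\otimes\nabla_af)+\frac1m\sum_{a,b,i}e^a_i\big(\partial^*U_i^{ab}+V_i^{ab}\big),$$

where

$$(U_i^{ab})_{i'l}=\sum_j\partial_{ij}e^b_{i'}\,f_{aj,bl},\qquad V_i^{ab}=\sum_{i',j,l}\partial_{ij}e^b_{i'}\;\partial_{i'l}f_{aj,bl}.$$

We bound the three terms.

- By (13) and (16), $\partial^*(e^a\otimes\nabla_af)=O(1+\sqrt{N/m})$.
- For a fixed vector $v$, we have $|\partial(\nabla^2f(Z)v)|\le O(\sqrt m)|v||\partial Z|$. Thus $|U^{ab}|=O(1)$ and $|\partial U^{ab}|=O(\sqrt N)$. By (13), the vector $(\partial^*U^{ab}_i)_i$ is $O(\sqrt N)$ in $L^2$.
- For each $i'$, the vector $(\sum_l\partial_{i'l}f_{aj,bl})_j$ has norm at most $O(\sqrt m)(\sum_l|\partial_{i'l}Z|^2)^{1/2}$. Hence $|V^{ab}|\le O(\sqrt m)|\partial e^b||\partial Z|=O(\sqrt N)$.

The total is $O(m^{-1/2}+\sqrt N/m)=O(1/k)$, which proves (17).

**Step 3: smoothing.** Fix $\Sigma_0$ and $\theta\in(0,1)$, and put $\varphi_0=\varphi(\cdot,\Sigma_0)$. This function is also Lipschitz for $|\cdot|$. The regularization of Lasry and Lions (1986),

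$$\varphi_1(x)=\sup_{x'}\inf_{x''}\Big[\varphi_0(x'')+\frac{|x''-x'|^2}{4\theta}-\frac{|x'-x|^2}{2\theta}\Big],$$

is within $C\theta$ of $\varphi_0$ and has a $\theta^{-1}$-Lipschitz gradient. The operation is monotone and commutes with translations and with adding constants. It therefore preserves the Lipschitz constant for $|\cdot|_{(k)}$.

Put $\varphi_2(x)=\mathbb E\varphi_1(x+\theta W_I)$, where $I$ is the $2\times2$ identity. Both components of $W_I$ have bounded expected operator norm, so $|\varphi_2-\varphi_0|\le C\theta$. Gaussian integration by parts, with Bessel's inequality for the first bound, gives

$$\|\nabla^3\varphi_2[v]\|_{\rm HS}\le\theta^{-2}\sqrt m\,|v|,\qquad \frac1m|\operatorname{tr}\nabla^2_{ab}\varphi_2|=\frac1\theta\big|\mathbb E(W_I^a,\nabla_b\varphi_1)\big|\le\frac C\theta .$$

The function

$$f(x)=\int_0^\infty\Big[\mathbb E\varphi_2\big(e^{-s}x+\sqrt{1-e^{-2s}}\,W_{\Sigma_0}\big)-\mathbb E\varphi_2(W_{\Sigma_0})\Big]ds$$

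inherits these derivative bounds. It satisfies (16) and solves Stein's equation

$$\varphi_2(x)-\mathbb E\varphi_2(W_{\Sigma_0})=(x,\nabla f)-\frac1m\sum_{a,b}(\Sigma_0)_{ab}\operatorname{tr}\nabla^2_{ab}f .$$

By (17),

$$|\varphi(Z,\Sigma_0)-\Phi(\Sigma_0)|\le C\theta+C\theta^{-1}\|\Sigma-\Sigma_0\|+o_{\mathbb P}(1).$$

The matrix $\Sigma$ is tight, and $\Phi$ is uniformly $\frac12$-Hölder on bounded sets. Apply the last bound on a finite $\theta^2$-net of a bounded set of covariances, and let $\theta\to0$. ∎

#### Proof of Lemma 2

**Step 1: removing a block of rows.** The loss and the construction (4) are equivariant under rotations of $\mathbb R^m$. Choose a deterministic basis in which the matrix $\big(\mathbb E\sum_j(\partial_{ij}h,\partial_{i'j}h)\big)_{i,i'}$ has constant diagonal. Split the rows into $T$ nearly equal blocks $I_1,\dots,I_T$, and let $I$ range over the $T-1$ sets $I_1\cup I_j$, $j\ge2$.

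Let $M^I$ and $h^I$ be the conditional expectations of $\widetilde M$ and $h$ given the rows outside $I$. Put $\bar\xi=y_I-\mathcal A_IM^I$. The Poincaré inequality and (13) give

$$\mathbb E|h-h^I|^2=O(1/T),\qquad\mathbb E|\xi_I-\bar\xi|^2=O(1/T^2),$$

with constants depending on the estimator. By fourth moments and a union bound, outside an event of probability $O(\eta^{-4}/T)$ we have

$$|\widetilde M-M^I|\le\eta,\qquad|\xi_I-\bar\xi|\le\eta/\sqrt T\qquad\text{for all }I.\tag{18}$$

It suffices to prove (6) w.h.p. on this event for each fixed $T$, with $C$ and $\eta_0$ independent of $T$.

Condition on the rows outside $I$. The coordinates of $\bar\xi$ are then independent Gaussians of variance $|h^I|^2/m$. If a matrix $M$ as in the lemma exists, then $\sigma_0\le|h^I|\le C$. So w.h.p., for small $\eta$,

$$|\bar\xi|\le C/\sqrt T,\qquad|\xi_{I_1}|\ge\sigma_0/(2\sqrt T).\tag{19}$$

Let $\mathcal K=\{X:M^I+X\in\mathcal S,\ |X|\le2\eta\}$. On this set,

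$$(F+\Psi)(M^I+X)=F^I(X)+\tfrac12|\bar\xi-\mathcal A_IX|^2,$$

where $F^I\ge0$ and $\mathcal K$ are fixed by the conditioning.

**Step 2: small sets have nearly round images.** This step follows the concentration proof of the Dvoretzky–Milman theorem. For $x\in(\eta/T)\mathbb Z\cap[0,B+1]$, let $\mathcal K_x=\{X\in\mathcal K:F^I(X)\le x\}$. When this set is nonempty, put $g(v)=\operatorname{dist}(v,\mathcal A_I\mathcal K_x)$. By rotation invariance, $\mathbb Eg(v)$ depends only on $|v|$. Moreover,

$$\mathbb Eg(v')\le\mathbb Eg(v)+2\eta/\sqrt m\qquad\text{if }|v'|\le|v|.$$

To see this, take $v=(v_0,v_1)$ and $v'=(v_0,0)$, where $v_1$ is the last coordinate. Choose the $X\in\mathcal K_x$ that best fits $v_0$ using the other rows. Its error on those rows is at most $g(v)$, and it is independent of the last row.

The function $g(v)$ is $1$-Lipschitz in $v$ and $2\eta/\sqrt m$-Lipschitz in the Gaussian entries. It deviates from its mean by more than $\frac12\sqrt{\eta/T}$ with probability at most $2e^{-m/(32\eta T)}$. The ball $|v|\le C/\sqrt T$ has an $\eta/\sqrt T$-net of size at most $(C/\eta)^{3m/T}$. For small $\eta$, a union bound shows that w.h.p., for all $x$,

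$$v\in\mathcal A_I\mathcal K_x,\quad|v'|\le|v|\le C/\sqrt T\quad\Longrightarrow\quad g(v')\le3\sqrt{\eta/T}.\tag{20}$$

**Step 3: optimality.** Take $4\eta\le R$, so that $M$ competes with every point of $M^I+\mathcal K$. Put $X=M-M^I\in\mathcal K$, $v=\mathcal A_IX$ and $z=y-\mathcal AM$. Then $z_I=\bar\xi-v$.

Let $X_0$ minimize $F^I$ on $\mathcal K$. It is independent of the rows in $I$, so w.h.p.

$$|z_I|^2\le|\bar\xi-\mathcal A_IX_0|^2+2\gamma_n\le C/T .$$

Thus $|v|\le C/\sqrt T$.

Let $v'=(1-u_I)\bar\xi$, with $u_I\in[0,1]$, be the projection of $\bar\xi$ onto the centered ball of radius $|v|$. Apply (20) with the least grid value $x\ge F^I(X)$, and compare $M$ with the resulting point. The projection inequality gives

$$|v-v'|^2\le|\bar\xi-v|^2-|\bar\xi-v'|^2\le C\sqrt\eta/T .$$

With (18), this yields $|z_I-u_I\xi_I|\le C\eta^{1/4}/\sqrt T$.

Every $I$ contains $I_1$, so by (19) the numbers $u_I$ differ by at most $C\eta^{1/4}$. Let $u$ be one of them. Summing squares over blocks gives $|z-u\xi|\le C\eta^{1/4}$. Finally, (3) gives $|z|\ge c_0(|h|-\eta)$, while $|\xi|=|h|+o_{\mathbb P}(1)$ and $|h|\ge\sigma_0$. Hence $u\ge3c_0/4$ for small $\eta$. ∎

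### A.3 Missing Details of Section 5.2

#### Proof of Proposition 1

We may assume $\|W\|,\|W'\|\le C$. Write $Q=Y-M$.

**Step 1: stationary points are spectral truncations.** Suppose $\mathfrak d(M,Y)\le\eta$. For any square matrix $X$ with $\|X\|\le1$, test (8) at the point $(I+xX)M(I+xX)^\top$ with $x=\sqrt\eta$. This gives $2x\operatorname{tr}(MQX)/k\le\eta+Cx^2$. Therefore

$$|QM|_1\le C\sqrt\eta.\tag{21}$$

Let $P$ project onto the eigenvectors of $M$ with eigenvalue at least $\eta^{1/6}$. Then $|QP|_1\le C\eta^{1/3}$ and $|QP|^2=\operatorname{tr}(QPY-QMP)/k\le C\eta^{1/3}$. Since $[Y,P]=[Q,P]$,

$$|QP|+|MP^\perp|+|[Y,P]|\le C\eta^{1/6}.\tag{22}$$

**Step 2: the integral diverges.** We show that for every $J_0$ there are $\zeta,\eta_0>0$ such that, w.h.p., (10) with $\eta\le\eta_0$ implies $J_\zeta\ge J_0$.

Put $\tau=s/\sqrt{2\nu}$. Restrict $W$ to sets of probability tending to one on which the following limits hold, uniformly in $W$ and $s$:

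- the spectral law of $Y$ tends to $\mu_\tau$;
- $\|sW\|\to2\tau$;
- if $\kappa>0$, then $|Y_+-M_\star|^2\to\mathcal R(\tau)/\kappa$.

If the claim fails on these sets, there are examples with $n\to\infty$, $\eta\to0$, $\zeta\to0$ and $J_\zeta<J_0$. Pass to a subsequence along which $\tau,\pi,\pi^\perp$ converge, and use the same symbols for their limits. Then $\kappa\pi+\pi^\perp=\mu_\tau$. Monotonicity in $\zeta$ gives

$$\iint\frac{x^2}{(x-x')^2}\,\pi(dx)\,\pi^\perp(dx')\le J_0,\tag{23}$$

where the integrand is zero at $x=0$.

For Lipschitz $g$, expansion in the eigenbases of $Y$ and $M$ gives $|g(Y)P-Pg(M)|\le\operatorname{Lip}(g)\,|YP-PM|$. By (22), the empirical law of the $k$ largest eigenvalues of $M$ therefore tends to $\pi+(1-\pi(\mathbb R))\delta_0$. Let $x_0\ge0$ be the smallest point of the support of this law.

*Case (a): $x_0>0$ and $\kappa>0$.* Here $\pi$ is a probability measure, and

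$$\mu_\tau((x_0,\infty))\ge\kappa>\beta\kappa\ge\mu_\star((0,\infty)).$$

By Lemma 3, the density of $\mu_\tau$ is bounded below on a neighborhood of $x_0$. Write $\kappa\pi=q\,\mu_\tau$ and $\pi^\perp=(1-q)\mu_\tau$, with $0\le q\le1$ and $q=0$ to the left of $x_0$. Choose a Lebesgue point $x_1>x_0$ in that neighborhood with $q(x_1)>0$. For all small $\ell>0$,

$$\int_{x_0}^{x_1}q(x)\big(1-q(x-\ell)\big)dx\ge\int_{x_0}^{x_1}\big(q(x)-q(x-\ell)\big)dx=\int_{x_1-\ell}^{x_1}q\ge\tfrac12q(x_1)\,\ell .$$

Integrating against $d\ell/\ell^2$ contradicts (23).

*Case (b): $x_0>0$ and $\kappa=0$.* Now $\pi^\perp$ is the semicircle law on $[-2\tau,2\tau]$. By Weyl's inequality, at most $r_\star$ eigenvalues of $Y$ exceed $\|sW\|$. Hence $\pi([x_0,2\tau])\ge1-\beta>0$. For every $x$ in this interval, including its right endpoint, $\int(x-x')^{-2}\pi^\perp(dx')=\infty$. This contradicts (23).

*Case (c): $x_0=0$.* We first show that, for every $b_0>0$, only $o(k)$ eigenvalues of $Q$ exceed $b_0$. Suppose not, and fix a small $a_0>0$. Along a subsequence there is $j\ge\theta k$, with $\theta>0$ fixed, such that $Q$ has $j$ eigenvalues above $b_0$ and the last $j$ of the top $k$ eigenvalues of $M$ are below $a_0$.

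Delete those $j$ eigenvalues from $M$, and add $x$ times the projector onto the top $j$ eigenvectors of $Q$. The result lies in $\mathcal C_k$. For $x+a_0\le R$ we obtain

$$\eta\ge(j/k)\big(xb_0-\|Y\|a_0-L(x+a_0)^2\big).$$

Choosing $x$ small and then $a_0$ much smaller contradicts $\eta\to0$.

Since $Y=M+Q$ and $\operatorname{rank}M\le k$, it follows that $\kappa\ge\mu_\tau((0,\infty))\ge1/2$. In particular $\alpha>1$. Also $Q\preceq Y$ and $n/k$ is bounded, so $|Q_+|\to0$. The projection inequality and (21) give

$$|M-Y_+|^2\le(Q,Y_+-M)\le(Q_+,Y_+)+o(1)\to0 .$$

The last term of (10) now yields $\tau^2=\sigma^2+\mathcal R(\tau)/\alpha$. Thus $\tau=\tau_c$ and $\kappa\ge\kappa_c$, a contradiction.

**Step 3: the projector cannot adapt to $W'$.** Condition on $W$. We use the fact that matrices nearly commuting with $Y$ have small entropy, an idea from Voiculescu (1996). Let $\mathcal P$ be the set of projectors of rank at most $k$ with $|[Y,P]|\le C\eta^{1/6}$.

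For $\ell>0$ define

$$\Theta_\ell(X)=\frac\ell2\int_{\mathbb R}e^{-\ell|x|}\,e^{ixY}Xe^{-ixY}dx .$$

In the eigenbasis of $Y$, this map multiplies entry $(j,i)$ by $\ell^2/((y_i-y_j)^2+\ell^2)$. It contracts the operator norm, and $|P-\Theta_\ell P|_1\le|[Y,P]|_1/\ell$. Hence, for $P\in\mathcal P$,

$$(W',P)\le\|\Theta_\ell W'\|+C\|W'\|\,\eta^{1/6}/\ell .$$

The matrix $\Theta_\ell W'$ has independent entries of variance $O(1/n)$. Since $\mu_\tau$ has bounded density, the variances in each row sum to at most $C\ell+o(1)$. Thus $\mathbb E\|\Theta_\ell W'\|\le C\sqrt\ell+o(1)$. Choose $\ell$ small and then $\eta$ small. By Sudakov's inequality, for any prescribed $\iota>0$, the set $\mathcal P$ then has an $\iota$-net of size at most $e^{\iota^3m}$.

For $P\in\mathcal P$ write $\check X=P^\perp XP$, and define

$$\Gamma=\zeta^{-2}\,\Theta_\zeta(\check W')\,Y,\qquad\mathcal E=(\Gamma,\check W'Y),\qquad\mathcal X=(\Gamma,s\check WY).$$

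Then $\|\Gamma\|\le C_\zeta$ and

$$\mathcal E=\frac1k\sum_{i,j}\frac{y_i^2\,(\check W'_{ji})^2}{(y_i-y_j)^2+\zeta^2}.$$

For fixed $P$ we have $\mathbb E(\check W'_{ji})^2=\frac k{2m}(1-P_{jj})P_{ii}$. So $\mathbb E\mathcal E=\frac{nk}{2m}J_\zeta$, while $\mathbb E\mathcal X=0$.

Both $\sqrt{\mathcal E}$ and $\mathcal X$ are $C_\zeta$-Lipschitz in $W'$ for the norm $|\cdot|$. They are also $C_\zeta$-Lipschitz in $P$ when $\|W'\|\le C$. At each net point, a deviation of size $\iota$ has probability at most $2e^{-m\iota^2/(2C_\zeta^2)}$. For small $\iota$, a union bound gives w.h.p.

$$\big|\sqrt{\mathcal E}-\sqrt{J_\zeta/(2\nu)}\big|+|\mathcal X|\le C_\zeta\iota\le1\qquad\text{for all }P\in\mathcal P.$$

Take $J_0=2\nu(6B+1)^2$ in Step 2. For the projector of Step 1 we conclude that

$$\sqrt{\mathcal E}\ge6B,\qquad|\mathcal X|\le1.\tag{24}$$

**Step 4: comparing the two solutions.** Suppose that $D=M'-M$ has $|D|\le4t$. Put $\Delta=Y'-Y=(a-1)sW+bW'$, so that $\|\Delta\|\le Ct$. We have

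$$(Y'-M')M'-QM=(\Delta-D)M+QD+(\Delta-D)D,$$

and $|(\Delta-D)D|_1\le Ct^2$. Apply (21) to both solutions, multiply by $P^\perp$ on the left and $P$ on the right, and use (22). This gives

$$\check\Delta Y=\check DY-Y\check D+E,\qquad|E|_1\le C(t^2+\eta^{1/6}).$$

Pair this identity with $\Gamma$. Cauchy–Schwarz in the eigenbasis gives $(\Gamma,\check DY-Y\check D)\le\sqrt{\mathcal E}\,|D|$. Therefore

$$b\,\mathcal E\le4t\sqrt{\mathcal E}+Bt|\mathcal X|+C_\zeta(t^2+\eta^{1/6}).$$

The parameter $\zeta$ was chosen independently of $t$. Take $t$ small, and then $\eta$ small, so that the last term is at most $t$. Dividing by $\sqrt{\mathcal E}$ and using (24) gives $6t\le4t+t/3$, a contradiction. ∎

#### Proof of Theorem 1

We may assume $R\le1$.

**Step 1: solutions are bounded and stationary.** Work on $\Omega$. If $|\mathcal AM|\ge\max\{1,2|y|\}$, scale $M$ by $1-x$ with $x=\min\{1/2,R/|M|\}$. This lowers $F$ by at least $x|\mathcal AM|^2/4\ge\min\{1/8,c_0R/4\}$. Hence, for large $n$, all solutions have norm at most a constant $B_0$.

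Call $G$ *good* if $\Omega$ holds and some solution $M$ is within $\eta_\star$ of $\widetilde M$. For $M+X\in\mathcal C_k$ with $|X|\le R$, optimality gives

$$(y-\mathcal AM,\mathcal AX)\le\gamma_n+\tfrac12C_0^2|X|^2 .$$

Insert (6), divide by $u$, and use $\mathcal A^*\xi=Y-\widetilde M$. With $L=C_0^2/c_0$ we find that, w.h.p., good data satisfy

$$\mathfrak d(M,Y)\le C\eta_\star^{1/4}.\tag{25}$$

**Step 2: a forbidden distance.** For a pair $G,G'$ with correlation $\rho$, define

$$d^2=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}=\rho^2|h-h'|^2+(1-\rho^2)(|h|^2+|h'|^2).\tag{26}$$

Then $|h-h'|\le\sqrt2\,d$. If $v,v'$ are unit vectors with inner product $\rho$, then $\Sigma$ is the Gram matrix of

$$x=h\otimes v\otimes v,\qquad x'=h'\otimes v'\otimes v',$$

and $d=|x-x'|$.

Suppose both instances are good and $t\le d\le2t$, where $t<\sigma_0/2$. Set $s=|x|$, $a=(x,x')/s^2$ and $b=|x'-ax|$. Then $\sigma_0\le s\le C$ and $d^2=(a-1)^2s^2+b^2$, so $a>0$. The first coordinates of $h$ and $h'$ both equal $\sigma_0$, which gives $b\ge\sigma_0|1-a|$. Hence $s,a,b$ lie in the ranges of Proposition 1 for a constant $B\ge B_0$ independent of $t$. Fix $t$ and $\eta$ as in that proposition.

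Let $\varphi(X,X',\Sigma_0)$ be the infimum of

$$\mathfrak d(M,M_\star+X)+\mathfrak d(M',M_\star+X')+\big|(\Sigma_0)_{11}-\sigma_0^2-|M-M_\star|^2\big|$$

over $M,M'\in\mathcal C_k$ of norm at most $B$ with $|M-M'|\le4t$. By (2), Lemma 1 applies to $\varphi$. Proposition 1 gives $\Phi(\Sigma)\ge\eta-o(1)$ on the event under consideration.

On the other hand, the two actual solutions are within $2\sqrt2\,t+2\eta_\star\le4t$ of each other. By (25), $\varphi(Y-M_\star,Y'-M_\star,\Sigma)\le C\eta_\star^{1/4}$. Fix $\eta_\star\le t/2$ so small that this bound is below $\eta/2$. The choice does not depend on the estimator. Lemma 1 now shows that, for every fixed $\rho$,

$$\mathbb P(G,G'\text{ good},\ t\le d\le2t)\to0.\tag{27}$$

**Step 3: doubling.** Let $p_n(\rho)=\mathbb P(G,G'\text{ good},\ d\le t)$. Given $G$, draw two conditionally independent copies with correlation $\rho$. Their mutual correlation is $\rho^2$. By Jensen's inequality, with probability at least $p_n(\rho)^2$ both are good and within distance $t$ of $G$, in the sense of (26). The tensor representation, applied to three unit vectors, gives the triangle inequality. So the two copies are within $2t$ of each other, and (27) implies

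$$p_n(\rho^2)\ge p_n(\rho)^2-o(1).\tag{28}$$

Suppose $\mathbb P(G\text{ good})\ge p>0$ along a subsequence. By (14), both instances are good with probability at least $p^2$. Also $\mathbb Ed^2=O(1-\rho)$ uniformly in $n$. Hence $p_n(\rho)\ge p^2/2$ for some fixed $\rho<1$.

Finitely many applications of (28) give a correlation $\rho_1\le1/2$ for which $p_n(\rho_1)$ stays bounded away from zero. But at this correlation (26) gives $d\ge\sigma_0>t$, so $p_n(\rho_1)=0$. This is a contradiction. ∎

### A.4 Missing Details of Section 5.3

#### Proof of Theorem 2, part 1

Put $c=\eta_\star/10$. Suppose the probability in (11) is at least $p>0$ along a subsequence. We construct a polynomial estimator that contradicts Theorem 1.

Fix a seed for which the probability is at least $p$. Project $\widehat M$ onto the ball of radius $B_0$. This does not increase distances and, on $\Omega$, does not change solutions. After decreasing $p$, we may therefore assume $|\widehat M|\le B_0$.

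Fix a small $\theta>0$. Say that a linear map $\Pi$ *distorts* the pair if it changes the norm of $\widehat M$ or of $\widehat M^\varepsilon-\widehat M$ by more than a factor of two. A random Gaussian map into a space of dimension depending only on $\theta$ distorts the pair with probability at most $\theta^2$. Fix a deterministic $\Pi$ with the same property.

With probability at least $p/2-\theta$, the data $G$ satisfy all of the following:

- $\widehat M$ is a solution;
- $\mathbb P(|\widehat M^\varepsilon-\widehat M|\le c\mid G)\ge p/2$;
- the conditional probability of distortion is at most $\theta$.

On this event $|\Pi\widehat M|\le2B_0$. Cover that ball by a bounded number of balls of radius $c$. One of them, with center $x$, contains $\Pi\widehat M$ on a sub-event $\mathcal G$ of probability at least $p'>0$, where $p'$ is independent of $n$.

Define

$$\chi=\mathbf 1\{|\Pi\widehat M^\varepsilon-x|\le3c\},\qquad V(G)=\frac{\mathbb E[\chi\widehat M^\varepsilon\mid G]}{\max\{\mathbb E[\chi\mid G],\,p/4\}} .$$

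On $\mathcal G$ we have $\mathbb E[\chi\mid G]\ge p/2-\theta\ge p/4$. If $\chi=1$ and there is no distortion, then $|\widehat M^\varepsilon-\widehat M|\le8c$. Thus, for small $\theta$,

$$|V-\widehat M|\le8c+8B_0\theta/p\le9c\qquad\text{on }\mathcal G.$$

By (14), both conditional expectations have bounded mean squared gradient, uniformly in $n$. The same holds for $V$, which is a Lipschitz function of them. A Hermite truncation of $V$ at a large fixed degree is therefore within $c$ of $V$ with probability at least $1-p'/2$. This polynomial estimator is within $\eta_\star$ of a solution with probability at least $p'/2$, contradicting Theorem 1. ∎

#### Proof of Theorem 2, parts 2 and 3

Put $c_1=c_0^2/2$ and $\Psi(M)=\operatorname{tr}\psi(M)/k$, with the following choices.

- In part 2, $\mathcal S$ is the PSD cone and $\psi=0$.
- In part 3, $\mathcal S=\mathcal C_{2k}$, $\psi(0)=0$ and $\psi'(x)=c_1(\lambda/2-x)_+$.

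In both cases $\Psi+\frac{c_1}2|\cdot|^2$ is convex. On $\Omega$, let $M^\circ$ minimize $F+\Psi$ over $\mathcal S$, and put $z=y-\mathcal AM^\circ$. Off $\Omega$, set $M^\circ=0$. We show that $M^\circ$ is stable and that all global near-minimizers converge to it.

**Step 1: stability of $M^\circ$.** We have $(\psi'(M_\star),M-M_\star)\ge0$ for all $M\succeq0$. Comparing $M^\circ$ with $M_\star$ and using (3) gives $|M^\circ-M_\star|+|z|\le C_1\sigma$, where $C_1$ depends only on $\nu$ and $\alpha$. We claim that

$$(\mathcal A^*z-\psi'(M^\circ),\,M-M^\circ)\le0\qquad\text{for all }M\succeq0.\tag{29}$$

In part 2 this is convex optimality. In part 3, suppose first that $\operatorname{rank}M^\circ=2k$. Then $\mathcal A^*z$ and $\psi'(M^\circ)$ have the same compression to the range of $M^\circ$. At least $k/2$ nonzero eigenvalues of $M^\circ$ are at most $2|M^\circ-M_\star|\le\lambda/4$. Hence

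$$c_1\lambda/8\le|\mathcal A^*z|_{(k)}\le C_0C_1\sigma,$$

which is false for small $\sigma/\lambda$. So $\operatorname{rank}M^\circ<2k$. Adding a rank-one PSD matrix and rescaling $M^\circ$ are then feasible variations, and together they give (29).

By (29) and (3),

$$(F+\Psi)(M)-(F+\Psi)(M^\circ)\ge\tfrac14c_0^2|M-M^\circ|^2\qquad\text{for }M\in\mathcal S.\tag{30}$$

W.h.p. the losses for $G$ and $G^\varepsilon$ differ by a $C\varepsilon$-Lipschitz function on bounded subsets of $\mathcal S$. Adding (30) for the two instances gives

$$|M^\circ(G^\varepsilon)-M^\circ(G)|\le C\varepsilon\qquad\text{w.h.p.}\tag{31}$$

**Step 2: reduction to denoising.** Since $M^\circ$ is bounded, (14) and (31) with $\varepsilon^2=1/j$ show that its Hermite tail beyond degree $j$ has second moment at most $C/j+o(1)$. So for every $\eta>0$ there is a polynomial estimator within $\eta$ of $M^\circ$ with probability at least $1-\eta-o(1)$. On that event, Lemma 2 and (29) give, w.h.p.,

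$$\big(u(Y-M^\circ)-\psi'(M^\circ),\,M-M^\circ\big)\le C\eta^{1/4}|M-M^\circ|\qquad\text{for }M\in\mathcal S.\tag{32}$$

**Step 3: $M^\circ$ is close to $\mathcal C_k$.** We find $M_1\in\mathcal C_k$ such that

$$|M_1-M^\circ|=o_{\mathbb P}(1),\qquad\Psi(M_1)=\max_{\mathcal C_k}\Psi.\tag{33}$$

*Part 2.* Taking $M=Y_+$ in (32) gives $|M^\circ-Y_+|\le C\eta^{1/4}$. Since $n/k$ is bounded, the norms $|\cdot|$ and $|\cdot|_{(k)}$ are equivalent. Apply Lemma 1 to $|Y_+-M_\star|$. With $\tau=|h|/\sqrt{2\nu}$, it gives

$$\tau^2=\sigma^2+\mathcal R(\tau)/\alpha+O(\eta^{1/4})+o_{\mathbb P}(1).$$

Hence $\tau$ is arbitrarily close to $\tau_c$ for small $\eta$.

Next apply Lemma 1 to $\operatorname{dist}(Y_+,\mathcal C_k)$. Its Gaussian mean is Lipschitz in $\tau$, and it tends to zero at $\tau_c$ because $\kappa\ge\kappa_c$. Letting $\eta\to0$ proves (33).

*Part 3.* For small $\eta$, $|h|/\sigma$ is bounded by a constant depending only on $\nu$ and $\alpha$. Apply Lemma 1 to the $|\cdot|_{(k)}$-distance from an operator-norm ball. It gives a symmetric $Y_0$ with

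$$|Y-Y_0|_{(k)}=o_{\mathbb P}(1),\qquad\|Y_0-M_\star\|\le C_2\sigma,$$

where $C_2$ also depends only on $\nu$ and $\alpha$.

Let $M_1$ keep the $k$ largest eigenvalues of $Y_0$, and let $P$ be its range projector. For small $\sigma/\lambda$, these eigenvalues exceed $\lambda/2$ and the remaining ones are below $c_1\lambda/2$. Thus $\Psi(M_1)$ is maximal on $\mathcal C_k$, and

$$\psi'(M_1)=\tfrac12c_1\lambda P^\perp\succeq u(Y_0-M_1).$$

Both sides annihilate $M_1$, so $\big(u(Y_0-M_1)-\psi'(M_1),\,M^\circ-M_1\big)\le0$. Add this to (32) with $M=M_1$, and use (2) to replace $Y$ by $Y_0$. The result is

$$(u-c_1)|M_1-M^\circ|\le C\eta^{1/4}+o_{\mathbb P}(1).$$

Since $u-c_1\ge c_0/4$, letting $\eta\to0$ proves (33).

**Step 4: conclusion.** By (33), every $(\infty,\gamma_n)$-solution $M$ satisfies

$$(F+\Psi)(M)\le(F+\Psi)(M_1)+\gamma_n\le(F+\Psi)(M^\circ)+o_{\mathbb P}(1).$$

By (30), all such solutions are within $o_{\mathbb P}(1)$ of $M^\circ$. The same holds for $G^\varepsilon$, and (31) gives (12). ∎

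#### Proof of Corollary 1

Fix $\gamma>0$. W.h.p. the losses for $G$ and $G^\varepsilon$ differ by at most $C\varepsilon$ on $\{M\in\mathcal C_k:|M|\le B_0\}$. For small $\varepsilon$, the minimizer $\widehat M^\varepsilon$ is therefore an $(\infty,\gamma)$-solution for $G$. By (11) it is w.h.p. at distance more than $c$ from $\widehat M$. Letting $\gamma=\gamma_n$ tend to zero slowly proves the first claim. Call the resulting solution $M_2$.

For the second claim, put $\theta=\sqrt{\gamma_n}$ and $\tilde y=y-\theta(y-\mathcal AM_2)$. This changes $w$ by $O(\theta)|w|$. The new loss satisfies

$$\tilde F(M)-\tilde F(M_2)=(1-\theta)\big(F(M)-F(M_2)\big)+\tfrac\theta2|\mathcal A(M-M_2)|^2 .$$

Every minimizer $M$ of $\tilde F$ thus has $c_0^2|M-M_2|^2\le2\theta\to0$, and the claim follows.

For the third claim, let $M$ be a critical point of rank $k$ with $\mu_w>0$, and let $M'\in\mathcal C_k$. The matrix $M$ is a best rank-$k$ approximation of $M+\lambda_k(M)P^\perp$, so

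$$2\lambda_k(M)\,(P^\perp,M')\le|M'-M|^2 .$$

The gradient of $F$ at $M$ is supported on the range of $P^\perp$. Expanding $F$ around $M$ therefore gives $F(M')-F(M)\ge\frac12\mu_w|M'-M|^2$. Hence $M=\widehat M$, and taking $M'=M_2$ gives $\mu_w\le2\gamma_n/c^2$. ∎
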